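# How Much of the Ball Can a Vertex-Transitive Polytope Fill?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large $d$, what fraction of its circumscribed ball can a vertex-transitive polytope in $\mathbb R^d$ occupy? The supremum over all finite symmetry groups is $\exp\{-(\kappa+o(1))d^{1/5}\}$, where $\kappa=(5/2)^{3/5}\Gamma(3/5)\lambda$. Here $\lambda$ is a free energy of integrated Brownian motion, defined as a limit but not evaluated. The optimum is attained asymptotically by permuting complex coordinates and multiplying them by roots of unity. Permutations alone fall short: Perlman's normal permutohedron is asymptotically the best permutohedron, and its constant is about $1.81\kappa$. Allowing $o(d^{1/5}/\log d)$ orbits of vertices does not change $\kappa$, while with $d^\alpha$ orbits, $1/5\le\alpha<1/3$, the supremum is $\exp\{-d^{(1-3\alpha)/2+o(1)}\}$. The upper bounds for general groups use the classification of finite simple groups.

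## 1. Can an orbit fill the ball?

For a convex body $P\subset\mathbb R^d$, let $\rho(P)$ be its volume divided by that of the smallest ball containing it. We center this ball at the origin. If $P$ is a polytope, its isometries form a finite subgroup of $O(d)$. Let $\rho_{d,K}$ be the supremum of $\rho(P)$ over polytopes whose vertices form at most $K$ orbits of that group. Thus $K=1$ means that $P$ is vertex-transitive.

Perlman [P] showed that $\rho$ decays geometrically for the regular permutohedron. He asked for the volumes of two other permutohedra, and how well the orbits of other finite groups approximate the sphere (his Questions 5 and 6). Together these suggest:

*Question 1: How large is $\rho_{d,1}$, and which groups attain it? Are permutations optimal?*

*Question 2: How many orbits are needed to do substantially better?*

A constant $\lambda\in(0.7,\infty)$ is defined in §3. Put
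$$\kappa_0=\sqrt5\,(2\pi)^{2/5}\lambda\approx4.664\lambda,\qquad \kappa_1=2^{-4/5}\kappa_0\approx2.679\lambda,$$
$$\kappa_2=(5/2)^{3/5}\Gamma(3/5)\lambda\approx2.581\lambda .$$
The main result, Theorem 6.1, is that
$$-\log\rho_{d,K}\sim\kappa_2\,d^{1/5}\qquad\text{if } 1\le K=o(d^{1/5}/\log d).$$
The constants for permutations and signed permutations are $\kappa_0$ and $\kappa_1$ (Proposition 4.2). Theorem 6.2 gives a necessary condition on the optimal groups, and Theorem 7.1 answers Question 2 up to logarithmic factors.

The closest earlier result for arbitrary groups is Green's theorem [G], extended in [SSZ], that a finite transitive subset of the unit sphere has width $O((\log d)^{-1/2})$. A central slab of this width contains almost all of the ball, so this does not show that $\rho_{d,1}\to0$. Nor do bounds in terms of the number of vertices ([E], [BF]), since an orbit can be arbitrarily large. Barvinok and Blekherman [BB] study ellipsoidal approximation of orbits, and Postnikov [Po] gives exact formulas for the volumes of permutohedra.

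Vectors appear in bold type. The letters $c,C$ denote positive constants that may depend on parameters held fixed, but not on the dimension or the group.

## 2. A Gaussian measure of volume.

Let $\mathbf X$ be standard normal in the Euclidean space at hand. For a measurable subset $Q$ of the ball $B_R\subset\mathbb R^d$ of radius $R$, and for $\beta\ge1$, define
$$W_\beta(Q)=\mathrm E\big[e^{-\beta(R^2-\|\mathbf X\|^2)/2};\ \mathbf X\in Q\big].$$

**Lemma 2.1.** $\mathrm{Vol}(Q)/\mathrm{Vol}(B_R)\ge\sqrt{\pi d}\,W_1(Q)$, hence $W_\beta(Q)\le\pi^{-1/2}$. If $R^2=d$, then $\mathrm{Vol}(Q)/\mathrm{Vol}(B_R)\le3\sqrt d\,W_1(Q)$.

**Proof.** The volume ratio equals $2^{d/2}\Gamma(\frac d2+1)R^{-d}e^{R^2/2}\,W_1(Q)$. The coefficient is smallest at $R^2=d$, where Stirling's formula places it between $\sqrt{\pi d}$ and $3\sqrt d$. □

For a compact group $G\subset O(d)$, vectors $\mathbf y_1,\dots,\mathbf y_K$, and a probability vector $(\pi_j)$, we shall use
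$$Q=\sum_{j=1}^K\pi_j\,\mathrm{conv}(G\mathbf y_j),\qquad R^2=\sum_{j=1}^K\pi_j\|\mathbf y_j\|^2.\tag{1}$$
Each $\mathbf x\in Q$ is the mean of a mixture, with weights $\pi_j$, of distributions on the orbits $G\mathbf y_j$. Jensen's inequality and the formula for the variance give
$$f(\mathbf x)\le\sum_j\pi_jf(\mathbf y_j)\quad\text{for convex $G$-invariant } f,\tag{2}$$
$$R^2-\|\mathbf x\|^2\ge\mathrm{dist}\big(\mathbf x,\textstyle\bigcup_jG\mathbf y_j\big)^2.\tag{3}$$

For a function $h$ on an interval $J$, put $\Psi_J(h)=\exp(-\int_Jh)$ if $h\ge0$ on $J$, and $\Psi_J(h)=0$ otherwise. This functional is log-concave, and
$$\sup_J|h-g|\le\delta\ \Longrightarrow\ \Psi_J(h)\le e^{2\delta|J|}\Psi_J(g+\delta).\tag{4}$$
For a finite list $\xi$ of real numbers, put $Z_\xi(t)=\sum_i(\xi_i-t)_+$.

Three families of bodies will be compared. Let $\mathcal M^{q-1}\subset\mathbb R^q$ be the subspace of vectors with sum $0$. For $\mathbf y\in\mathcal M^{q-1}$, let $\mathfrak P_0(\mathbf y)$ be the convex hull of the permutations of $\mathbf y$.

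For $r=1,2$, let $\mathcal G_r^n=O(r)\wr S_n$ act on $(\mathbb R^r)^n$, and let $|\mathbf x|$ list the norms of the $n$ blocks of $\mathbf x$. For $\mathbf y\in[0,\infty)^n$, let $\mathfrak P_r(\mathbf y)$ be the convex hull of the orbit with block norms $\mathbf y$.

By the standard characterizations of majorization and weak majorization [MO], $\mathbf x\in\mathcal M^{q-1}$ lies in $\mathfrak P_0(\mathbf y)$ iff $Z_{\mathbf y}-Z_{\mathbf x}\ge0$ on $\mathbb R$. Likewise $\mathbf x\in\mathfrak P_r(\mathbf y)$ iff $Z_{\mathbf y}-Z_{|\mathbf x|}\ge0$ on $[0,\infty)$. In each case the difference integrates to $(\|\mathbf y\|^2-\|\mathbf x\|^2)/2$. Thus, with $R=\|\mathbf y\|$,
$$W_1(\mathfrak P_0(\mathbf y))=\mathrm E\Psi_{\mathbb R}(Z_{\mathbf y}-Z_{\mathbf X}),\qquad W_1(\mathfrak P_r(\mathbf y))=\mathrm E\Psi_{[0,\infty)}(Z_{\mathbf y}-Z_{|\mathbf X|}).\tag{5}$$

## 3. The constant $\lambda$.

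Let $B$ be standard Brownian motion and $Y(s)=\int_0^sB$. Write $\Psi=\Psi_{[0,T]}$ and define
$$M(T)=\sup_{f\in C[0,T]}\mathrm E\Psi(f+Y),\qquad \lambda=-\lim_{T\to\infty}\frac{\log M(T)}T.$$
The process $Y$ is a standard model of a semiflexible polymer [Bu]. Area penalties for Brownian motion itself are studied in [FS] and [CIW]. Both $Y$ and the length scale $n^{-1/5}$ used below are familiar from the estimation of convex functions [GJW].

**Lemma 3.1.** The limit exists, and $0.7<\lambda<\infty$.

**Proof.** Given its past, the continuation of $Y$ is an affine function plus an independent copy of $Y$. Hence $M(T+T')\le M(T)M(T')$, so the limit exists and equals $\sup_T[-T^{-1}\log M(T)]$. Because $\int_0^TY$ is normal with variance $T^5/20$, we have $M(T)\le(\pi T^5/10)^{-1/2}$. Taking $T=3$ gives $\lambda>0.7$.

Khoshnevisan and Shi [KS] proved that $\Pr[\max_{[0,1]}|Y|\le\epsilon]\ge\exp(-C\epsilon^{-2/3})$ for small $\epsilon$. Taking $f=1$ and rescaling gives $M(T)\ge e^{-CT}$ for large $T$. □

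The next lemma removes the free function $f$ and returns the path to its starting region, so that paths can be joined.

**Lemma 3.2.** For each $\epsilon>0$ there exist $T>0$ and $u>\delta>0$ with the following property. Let $S=[u-\delta,u+\delta]\times[-\delta,\delta]$, and let $S'$ be the concentric open square with half the side. If $(a,b)\in S$ and $h(s)=a+bs+Y(s)$, then
$$\mathrm E\big[\Psi(h);\ \min h>0,\ (h(T),h'(T))\in S'\big]>e^{-(\lambda+\epsilon)T}.\tag{6}$$

**Proof.** Here $T$ is large and all constants are absolute. Let $g^\sharp$ be the cubic with the same values and slopes as $g$ at $0$ and $T$. The conditional mean of $Y$ given $(Y(T),B(T))$ is $Y^\sharp$, so $Y^\circ=Y-Y^\sharp$ is independent of $(Y(T),B(T))$. In particular,
$$M(T)\le\sup_f\mathrm E\Psi(f+Y^\circ).\tag{7}$$

Subtract from the bridge $B(s)-sB(T)/T$ its average over $[0,T]$, and let $\Pi$ be the integral of the result from $0$. The covariance of $\Pi'$ is
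$$\frac T{12}-\frac{|s-s'|}2+\frac{(s-s')^2}{2T},$$
so $\Pi'$ is stationary on the circle $\mathbb R/T\mathbb Z$. Thus $\Pi(s_0+\cdot)-\Pi(s_0)$ and $\Pi(T-\cdot)$ are distributed as $\Pi$. Since $\Pi-Y$ is a quadratic,
$$\Pi=Y^\circ+U\chi,\qquad \chi(s)=s(1-s/T)(1-2s/T),$$
where $U=B(T)/2-Y(T)/T\sim N(0,T/12)$ is independent of $Y^\circ$.

For piecewise continuous $f$ on the circle, define
$$I(f)=\int_{\mathbb R}\mathrm E\Psi(f+v+\Pi)\,dv.$$
Prékopa's theorem [Pr] says that marginals of log-concave functions are log-concave, and it applies to Gaussian measures on path space [Bo]. Hence $I$ is log-concave. It is unchanged when $f$ is rotated or a constant is added, and it is continuous in the uniform norm by (4). The averages of equally spaced rotations of $f$ converge uniformly to a constant. Therefore $I(f)\le I(0)$.

The function $\Theta(v,w)=\mathrm E\Psi(v+w\chi+Y^\circ)$ is log-concave, and it is even in $w$ by time reversal. Therefore $I(0)\le\int_0^\infty\Theta(v,0)\,dv$.

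If $|U|\le T^{-2}$ and $1/T\le v\le2/T$, then $0\le v+U\chi\le3/T$. This gives $I(f)\ge T^{-C}\mathrm E\Psi(f+Y^\circ)$, so by (7),
$$M(T)\le T^C\int_0^\infty\Theta(v,0)\,dv .$$
Since $\Theta(v,0)\le e^{-vT+T^5/40}$, the range $v>T^4$ is negligible. Hence $\Theta(v_0,0)\ge T^{-C}M(T)$ for some $v_0\ge0$.

Take $u=v_0+1/T$ and $\delta=T^{-3}$. The event $(h(T),h'(T))\in S'$ is independent of $Y^\circ$ and has probability at least $T^{-C}$. On this event $|h^\sharp-u|\le(1+T)\delta<1/T$. Because $h=h^\sharp+Y^\circ$, it follows that $0<h-(v_0+Y^\circ)<2/T$. So the left side of (6) is at least $T^{-C}M(T)$, which suffices for large $T$. □

## 4. Permutations, signs, and phases.

**Lemma 4.1.** Let $\xi$ be a sample of size $n$ from a density $p$ that is continuous and positive on a compact interval $J$. Uniformly in $f\in C(J)$ and $1\le\beta\le2n$,
$$\mathrm E\Psi_J(f-\beta Z_\xi)\le\exp\Big\{-(\lambda-o(1))\beta^{2/5}n^{1/5}\int_Jp^{1/5}\Big\}.$$

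**Proof.** At the cost of a factor $3\sqrt n$, replace $\xi$ by a Poisson process with intensity $np$. Fix $T$. Starting from $t_0=\max J$, define windows $[t_{j+1},t_j]$ by
$$\ell_j=(\beta^2np(t_j))^{-1/5},\qquad t_{j+1}=t_j-T\ell_j.\tag{8}$$
The number of windows in $J$ is asymptotic to $T^{-1}\beta^{2/5}n^{1/5}\int_Jp^{1/5}$.

For $h=f-\beta Z_\xi$, put $h_j(s)=\ell_jh(t_j-\ell_js)$, so that $\Psi_{[t_{j+1},t_j]}(h)=\Psi(h_j)$. Let $N_j(s)$ count the points in $(t_j-\ell_js,t_j]$. Then $h_j=f_j+Y_j$, where $f_j$ is determined by the points above $t_j$, and
$$Y_j(s)=\beta\ell_j^2\int_0^s(\mathrm EN_j-N_j)\tag{9}$$
is independent of those points.

Now $\mathrm EN_j(s)\sim s/(\beta\ell_j^2)^2$ and $\beta\ell_j^2\to0$. By the functional central limit theorem, $Y_j$ converges in distribution to $Y$, uniformly in $j$ and $\beta$. For fixed $\delta>0$ and large $n$, the two can therefore be coupled within $\delta$ with probability at least $1-\delta$.

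By (4), the conditional expectation of $\Psi(h_j)$ is at most $e^{2\delta T}M(T)+\delta$. Multiply over the windows, then let $n\to\infty$, $\delta\to0$, and $T\to\infty$ in this order. □

Let $p_0=\phi$ be the standard normal density, with distribution function $\Phi$. Let $p_1=2\phi$ and $p_2(t)=te^{-t^2/2}$ on $(0,\infty)$. Direct integration gives
$$\kappa_0=\lambda\int p_0^{1/5},\qquad\kappa_r=\lambda r^{-1/5}\int p_r^{1/5}\quad(r=1,2).$$
Up to scale, the *normal permutohedron* $\mathfrak N^q$ of [P] is $\mathfrak P_0(\mathbf y)$ with $y_i=\Phi^{-1}(i/(q+1))$.

**Proposition 4.2.** As $q,n\to\infty$,
$$-\log\sup_{\mathbf y}\rho(\mathfrak P_0(\mathbf y))\sim-\log\rho(\mathfrak N^q)\sim\kappa_0q^{1/5},$$
$$-\log\sup_{\mathbf y}\rho(\mathfrak P_r(\mathbf y))\sim\kappa_r(rn)^{1/5}\qquad(r=1,2).$$

**Proof.** For the upper bounds on $\rho$, scale $\mathbf y$ so that $\|\mathbf y\|^2$ equals the dimension. If $r=1,2$, combine Lemma 2.1, (5), and Lemma 4.1, then let $J$ increase to $(0,\infty)$.

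If $r=0$, adding one independent $N(0,1/q)$ variable to every coordinate of $\mathbf X$ produces a normal sample $\xi$. With probability at least $c/\sqrt q$ this variable is at most $1/q$ in absolute value, and then $|Z_\xi-Z_{\mathbf X}|\le1$. By (4) the same argument applies, with $J$ increasing to $\mathbb R$.

For the lower bounds, write $n=q$ if $r=0$. Let $F$ be the distribution function of $p=p_r$, and put $y_i=F^{-1}(i/(n+1))$. Then
$$\#\{i:y_i\le t\}=nF(t)+O(1).\tag{10}$$
Let $\xi$ be a Poisson process with intensity $np$, and put $h=Z_{\mathbf y}-Z_\xi$. Fix $\epsilon$, and take $T,u,S$ from Lemma 3.2.

Put $m=\lfloor n^{1/10}\rfloor$ and $t_0=F^{-1}(1-\frac{m+1/2}{n+1})$. Define windows by (8) with $\beta=1$. Stop at the first $t_j$ below $-t_0$ if $r=0$, or below $n^{-1/8}$ if $r=1,2$, and call it $\tau$. On $[\tau,t_0]$ we have $np\ge cn^{1/10}$ and $(np)^{-1/5}|p'/p|\to0$ uniformly. Thus $p$ varies by a factor $1+o(1)$ in each window. Define the state
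$$\sigma_j=(\ell_jh(t_j),\ \ell_j^2\Delta_j),\qquad\Delta_j=\#\{y_i>t_j\}-\#\{\xi_i>t_j\}.$$
We restrict $\xi$ in three stages, from right to left.

*Above $t_0$.* Exactly $m$ of the $y_i$ exceed $t_0$. Also $np(t_0)\asymp m\sqrt{\log n}$ and $Z_{\mathbf y}(t_0)\asymp m/\sqrt{\log n}$, so $\theta=u/(\ell_0Z_{\mathbf y}(t_0))\to0$. For these $y_i$ put $z_i=y_i-\theta(y_i-t_0)$.

Require one point in each interval $[z_i-n^{-3},z_i]$ and no others above $t_0$. The intervals are disjoint and lie above $t_0$, and the probability is at least $e^{-Cm\log n}$. On this event $\sigma_0=(u+o(1),0)\in S$. On $[t_0,\infty)$ we have $0\le h\le u/\ell_0+1$, and $h$ vanishes beyond $y_n=O(\sqrt{\log n})$. So the integral of $h$ there is $o(n^{1/5})$.

*The windows.* Given $\sigma_j=(a,b)\in S$, (9) and (10) show that $h_j(s)=a+bs+Y_j(s)+o(1)$, with the corresponding formula for its slope. The functional in (6) is a bounded lower semicontinuous function of the path and its final slope. Since $S$ is compact and $\ell_{j+1}/\ell_j\to1$, the portmanteau theorem gives
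$$\mathrm E[\Psi(h_j);\ \sigma_{j+1}\in S\mid\sigma_j]\ge e^{-(\lambda+\epsilon)T}$$
for large $n$, uniformly in $j$ and $\sigma_j\in S$. The windows together therefore contribute a factor of at least
$$\exp\Big\{-(\lambda+\epsilon+o(1))n^{1/5}\int p^{1/5}\Big\}.\tag{11}$$
Write $\ell,\Delta$ for the final $\ell_j,\Delta_j$. Then $h(\tau)\asymp\ell^{-1}$ and $\Delta=O(\ell^{-2})$. Put $m'=\#\{y_i\le\tau\}$.

*Below $\tau$, when $r=1,2$.* Here $m'\asymp n\tau^r$ and $\Delta=O(\sqrt{m'})$. Require exactly $m'+\Delta$ points in $[0,\tau]$, making $n$ in all. Require also that their number in each $(t,\tau]$ differ from that of the $y_i$ by at most $L=\lceil C\sqrt{m'}\rceil$, where $L\ge|\Delta|$. By Stirling's formula and the Dvoretzky–Kiefer–Wolfowitz inequality, the probability is at least $c/\sqrt n$. On this event
$$|h(t)-h(\tau)|\le2L(\tau-t),\qquad0\le t\le\tau.$$

Now modify $\mathbf y$ by raising its $4L$ smallest entries, all below $\tau/2$, to $\tau$. This deterministic change leaves $h$ unaltered on $[\tau,\infty)$. On $[0,\tau]$ it adds between $2L(\tau-t)$ and $4L\tau$. The new $h$ is thus nonnegative, and its integral over $[0,\tau]$ is at most $\tau h(\tau)+6L\tau^2=O(n^{3/16})$.

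*Below $\tau$, when $r=0$.* By (10), $m'\sim n^{1/10}$ and $A=\sum_i(\tau-y_i)_+\sim m'/|\tau|$. Put
$$z=\tau-\frac{A-h(\tau)}{m'+\Delta},$$
so that $\tau-z\sim1/|\tau|$. Require exactly $m'+\Delta-1$ points below $\tau$, all within $n^{-3}$ of $z$. The probability is at least $e^{-Cm'\log n}$.

There are now $n-1$ points. Adjoin the point $\xi_n$ that makes their sum $0$. By the choice of $z$, it lies within $n^{-2}$ of $z$. With this point included,
$$h(t)=\sum_i(t-y_i)_+-\sum_i(t-\xi_i)_+ .\tag{12}$$
Hence $h\ge0$ to the left of $z-n^{-2}$. On $[z-n^{-2},\tau]$ we have $h\ge g-1$, where
$$g(t)=h(\tau)+\Delta(\tau-t)+\sum_{y_i\le\tau}(y_i-t)_+ .$$
For small $c$, $g\ge h(\tau)/2$ on $[\tau-c\ell,\tau]$. This interval contains $\asymp\ell^{-4}\gg|\Delta|$ of the $y_i$, so $g$ only increases as $t$ moves further left. Thus $h\ge0$ everywhere. By (12), its integral below $\tau$ is at most $A|y_1|=o(n^{1/5})$.

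The first $n-1$ coordinates of $\mathbf X\in\mathcal M^{n-1}$ have density $\sqrt n\,e^{-x_n^2/2}\prod_{i<n}\phi(x_i)$. On our event $e^{-\xi_n^2/2}\ge1/n$, so passing from independent coordinates to $\mathbf X$ loses at most a factor $n$.

In each case, a Poisson process conditioned on its size is an independent sample. The expectation in (5) is therefore at least (11) times $e^{-o(n^{1/5})}$. Lemma 2.1 gives $\rho\ge W_1$, and $\epsilon$ is arbitrary. □

## 5. No finite group does better.

Throughout this section $G\subset O(d)$ is finite, $Q$ is given by (1), and
$$1\le\beta\le d^{1/2},\qquad\Lambda=\beta^{2/5}d^{1/5},\qquad K\le\Lambda/\log d.\tag{13}$$
Note that $\Lambda\le d^{2/5}$. All $o(1)$ terms are uniform under these conditions as $d\to\infty$.

Let $V$ be an irreducible invariant subspace, of dimension $D$. The projection $Q_V$ of $Q$ onto $V$ again has the form (1), with its own radius $R_V$. Call $V$ *planar* if it is isomorphic to a subrepresentation of some representation $G\to\mathcal G_2^{n'}$ on $(\mathbb R^2)^{n'}$ with $2n'\le D+2\sqrt D$.

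**Lemma 5.1.** The quantity $\omega=-\log W_\beta(Q_V)$ satisfies at least one of the following:

(a) $\omega\ge(\kappa_1-o(1))\Lambda D/d$;

(b) $V$ is planar and $\omega\ge(\kappa_2-o(1))\Lambda(D/d)^{1/5}$.

**Proof.** If $D\le\sqrt d$, then $\Lambda D/d\to0$ and Lemma 2.1 gives (a). Assume that $D>\sqrt d$, so $\beta,K\le D$. Replace the $\mathbf y_j$ by their projections onto $V$.

Decompose $V$ into the largest possible number $n$ of orthogonal subspaces permuted by $G$. They are permuted transitively, so $V=(\mathbb R^k)^n$ and $G$ acts through $H\wr S_n$, where $H\subset O(k)$ is induced by the stabilizer of one block. By the maximality of $n$, $H$ is *primitive*: it permutes no proper orthogonal decomposition of $\mathbb R^k$.

*Case 1: $k\le2$.* Put $f=\sum_j\pi_jZ_{|\mathbf y_j|}$. For $\mathbf x\in Q_V$, (2) shows that $f-Z_{|\mathbf x|}\ge0$ on $[0,\infty)$, and its integral is $(R_V^2-\|\mathbf x\|^2)/2$. Thus, for every compact interval $J\subset(0,\infty)$,
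$$W_\beta(Q_V)\le\mathrm E\Psi_J(\beta f-\beta Z_{|\mathbf X|}).\tag{14}$$
Lemma 4.1 gives $\omega\ge(\kappa_k-o(1))\beta^{2/5}D^{1/5}$. This implies (a) if $k=1$ and (b) if $k=2$.

From now on $k\ge3$. Let $\mathcal Y\subset\mathbb R^k$ be the union of the $H$-orbits of the $nK$ blocks of the $\mathbf y_j$. If $\mathbf X_1$ is the first block of $\mathbf X$, then (3) gives
$$W_\beta(Q_V)\le\big[\mathrm E\exp\{-\beta\,\mathrm{dist}(\mathbf X_1,\mathcal Y)^2/2\}\big]^n.\tag{15}$$

Let $N$ be the index in Proposition A.1 of the Appendix, and put $k'=\max(k-1,3)$. Then $\mathcal Y$ is covered by $nKN$ circles centered at $0$, and it has at most $2nKN$ points if $k=3$.

The distance from $\mathbf X_1$ to such a circle equals the distance from a fixed point to a random vector in $\mathbb R^{k-1}$. This vector consists of $k-2$ normal coordinates and the norm of the other two, so its density is at most $1$. For every $k\ge3$ we obtain
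$$\Pr[\mathrm{dist}(\mathbf X_1,\mathcal Y)\le s]\le2nKN(2\pi es^2/k')^{k'/2}.$$
Choose $s$ to make the right side $8^{-k'}$, and put $v=\min(\beta s^2/2,k')$. The expectation in (15) is at most $8^{-k'}+(1-8^{-k'})e^{-v}$, which is at most $e^{-v/2}$ (consider $v\le1$ and $v\ge1$ separately). Hence
$$\omega\ge cD\min\{1,\ \beta(nKN)^{-2/k'}\}.\tag{16}$$

*Case 2: alternative (i) of Proposition A.1 holds.* Then $N^{2/k'}\le Ck^{2/3}$, so
$$\omega\ge c\min\{D,\beta D^{1/3}K^{-2/3}\}\ge c(D/d)\min\{d,\beta d^{1/3}K^{-2/3}\}.$$
By (13), $\beta d^{1/3}K^{-2/3}\ge\Lambda(\log d)^{2/3}$. This proves (a).

In the remaining cases alternative (ii) holds. Thus $k\ge41$, and
$$\mathbb R^k=\Big\{(\mathbf x_1,\dots,\mathbf x_m)\in(\mathbb R^r)^m:\ \sum_i\mathbf x_i=0\Big\},\qquad r\in\{1,2\}.$$
The group $H$ permutes the $\mathbf x_i$ and applies a common orthogonal map to them. So $V$ is a subrepresentation of a representation $G\to\mathcal G_r^{mn}$, and $D=r(m-1)n$.

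In Cases 3 and 4 we prove
$$\omega\ge c\min\{D^{1/2},\beta D^{1/4}\}.\tag{17}$$
This implies (a), because $\Lambda=o(\min\{d^{1/2},\beta d^{1/4}\})$.

*Case 3: $n>m^2$.* Here $k\le2\sqrt n$, $K\le D\le2n^{3/2}$, and $k'\ge40$. Hence $(nKN)^{2/k'}\le Cn^{1/8}k^2$. Now (16) gives $\omega\ge c\min\{D,\beta n^{3/8}\}$, and (17) follows.

*Case 4: $m<n\le m^2$.* Here $m\to\infty$ and $nK\le2m^5$. Put $s=m^{-1/4}$. On $(\mathbb R^r)^m$ consider the $H$-invariant, 1-Lipschitz functions
$$F_l(\mathbf x)=m^{-1/2}\sum_{i=1}^m\Big(\tfrac12-\big|\|\mathbf x_i\|-l\big|\Big)_+,\qquad l=1,\dots,25.$$
Evaluate them at a standard normal vector, and replace its $m$ block norms by a Poisson process of intensity $mp_r$, losing a factor $3\sqrt m$. The $F_l$ become independent. By the Berry–Esseen theorem, each lies in a given interval of length $4s$ with probability at most $Cs$.

A standard normal vector in $(\mathbb R^r)^m$ is thus within $2s$ of $\mathcal Y$ with probability at most $CnK\sqrt m\,s^{25}$. Such a vector is $\mathbf X_1$ plus an independent $r$-dimensional normal vector, whose norm is at most $s$ with probability at least $cs^2$. Consequently
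$$\Pr[\mathrm{dist}(\mathbf X_1,\mathcal Y)\le s]\le CnK\sqrt m\,s^{23}\le Cm^{-1/4}\le\tfrac12.$$
By (15), $\omega\ge cn\min\{1,\beta m^{-1/2}\}$. Since $m<n$ and $D\le2n^2$, this gives (17).

*Case 5: $n\le m$.* Again $m\to\infty$. Inequality (14) holds with $|\mathbf X|$ listing all $mn$ norms, but these are now dependent.

Put $\eta=m^{-8}$ and $\mathbf X^*=\mathbf X+\sqrt\eta\,\mathbf X^\perp$, where $\mathbf X^\perp$ is an independent standard normal vector in the orthogonal complement of $V$ in $(\mathbb R^r)^{mn}$. Since $\beta\le2m^2$,
$$\beta\,|Z_{|\mathbf X^*|}-Z_{|\mathbf X|}|\le\beta\sqrt{mn\eta}\,\|\mathbf X^\perp\|\le1,$$
the last inequality holding with probability at least $\frac12$. By (4),
$$W_\beta(Q_V)\le2e^{2|J|}\,\mathrm E\Psi_J(\beta f+1-\beta Z_{|\mathbf X^*|}).\tag{18}$$

Multiply the $mn$ small blocks of $\mathbf X^*$ by independent random signs. This does not change $|\mathbf X^*|$. The $n$ large blocks remain independent. Relative to the standard normal law, each has density
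$$\mathcal L(\mathbf x)=\mathrm E_{\mathbf w}\,\eta^{-r/2}\exp\Big\{-\frac{1-\eta}{2\eta}\Big\|\sum_iw_i\mathbf x_i\Big\|^2\Big\},$$
where $\mathbf w$ is uniform on $\{\pm m^{-1/2}\}^m$.

Fix an integer $\nu\ge2$, and let $I+\Xi$ be the Gram matrix of $\nu$ independent copies of $\mathbf w$. Gaussian integration gives
$$\mathrm E\mathcal L^\nu=\mathrm E\det(I+(1-\eta)\Xi)^{-r/2}.$$
The determinant is always at least $\eta^\nu$. If the Frobenius norm $\|\Xi\|$ is at most $\frac12$, the determinant is at least $e^{-\|\Xi\|^2}$, because $\mathrm{tr}\,\Xi=0$. Also $\mathrm E\|\Xi\|^2\le\nu^2/m$, and Hoeffding's inequality gives $\Pr[\|\Xi\|>\frac12]\le2\nu^2e^{-m/(8\nu^2)}$. Hence $\mathrm E\mathcal L^\nu\le1+3\nu^2/m$ for large $m$.

Since $n\le m$ and $\Psi_J\le1$, Hölder's inequality bounds the expectation in (18) by
$$e^{3\nu}\big[\mathrm E\Psi_J(\beta f+1-\beta Z_\xi)\big]^{1-1/\nu},$$
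where $\xi$ is a sample of size $mn$ from $p_r$. Apply Lemma 4.1, then let $\nu$ and $J$ increase. This gives $\omega\ge(\kappa_r-o(1))\beta^{2/5}D^{1/5}$. If $r=1$ we have (a). If $r=2$ we have (b), since $2mn-D=2n\le2\sqrt D$. □

**Proposition 5.2.** Under (13), $W_\beta(Q)\le\exp\{-(\kappa_2-o(1))\Lambda\}$.

**Proof.** Decompose $\mathbb R^d$ orthogonally into irreducible subspaces $V$. Then $Q\subset\prod_VQ_V$ and $R^2=\sum_VR_V^2$, so
$$W_\beta(Q)\le\prod_VW_\beta(Q_V).\tag{19}$$
Either alternative in Lemma 5.1 gives $\omega\ge(\kappa_2-o(1))\Lambda D/d$. Sum over $V$. □

## 6. The most favorable symmetry for volume.

**Theorem 6.1.** If $d\to\infty$ and $1\le K=o(d^{1/5}/\log d)$, then
$$\rho_{d,K}=\exp\Big\{-\big((5/2)^{3/5}\Gamma(3/5)\lambda+o(1)\big)\,d^{1/5}\Big\}.$$
For even $d$, this is attained by one orbit of the group that permutes the coordinates of $\mathbb C^{d/2}$ and multiplies them separately by $d$th roots of unity. For odd $d$, it is attained by a prism over such a polytope.

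**Proof.** Let $d=2n$. The convex hull of the $d$th roots of unity contains the disc of radius $\cos(\pi/d)$. So the convex hull of the stated orbit of $\mathbf y$ contains $\cos(\pi/d)\,\mathfrak P_2(\mathbf y)$. As $\cos(\pi/d)^d\to1$, Proposition 4.2 gives the lower bound.

For odd $d$, scale the example in dimension $d-1$ to have radius $\sqrt{d-1}$, and take its product with $[-1,1]$. This prism is vertex-transitive, and $\rho$ changes by a factor tending to $2/\sqrt{2\pi e}$.

For the upper bound, let $P$ have radius $\sqrt d$ and vertex orbits $G\mathbf y_1,\dots,G\mathbf y_K$. Adjoin $-I$ to $G$, so that each $\mathrm{conv}(G\mathbf y_j)$ contains $0$. Then $P$ lies in the union of the bodies (1) over all $(\pi_j)$.

Round each $\pi_j$ up to a multiple of $d^{-2}$ and renormalize. For $K\le d$, this shows that $(1+1/d)^{-1}P$ is covered by at most $d^{3K}$ bodies $Q$ of the form (1), each with $R^2\le d$. Lemma 2.1 and Jensen's inequality give
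$$\rho(P)\le9\sqrt d\;\mathrm E\big[e^{-(d-\|\mathbf X\|^2)/2};\ \mathbf X\in\textstyle\bigcup Q\big]\le9\sqrt d\,\Big[\sum_QW_\beta(Q)\Big]^{1/\beta}.$$
By Proposition 5.2, whenever (13) holds,
$$-\log\rho_{d,K}\ge\frac{(\kappa_2-o(1))\Lambda-3K\log d}{\beta}-\log(9\sqrt d).\tag{20}$$
Take $\beta=1$. □

**Theorem 6.2.** Let $P_d\subset\mathbb R^d$ be vertex-transitive polytopes with $-\log\rho(P_d)\sim\kappa_2d^{1/5}$. Then the isometry group of $P_d$ has a planar irreducible subspace of dimension $(1-o(1))d$.

**Proof.** Scale $P_d$ to have radius $\sqrt d$, and take $Q=P_d$ and $\beta=1$ in (19). Put $x_V=\dim V/d$, and assign each $V$ to an alternative of Lemma 5.1 that it satisfies. With Lemma 2.1 we obtain
$$\kappa_1\sum_{\text{(a)}}x_V+\kappa_2\sum_{\text{(b)}}x_V^{1/5}\le\kappa_2+o(1).$$
Since $\sum_Vx_V=1$ and $\kappa_1>\kappa_2$, the first sum tends to $0$. The second is then at least $(1-o(1))(\max_{\text{(b)}}x_V)^{-4/5}$, so this maximum tends to $1$. □

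Table 1 compares the results.

| Polytope of dimension $d$ | $-\log\rho$, asymptotically |
|---|---|
| regular permutohedron [P] | $\frac12\log(\pi e/6)\,d$ |
| normal permutohedron, or best permutohedron | $4.664\,\lambda d^{1/5}$ |
| best orbit of signed permutations | $2.679\,\lambda d^{1/5}$ |
| best orbit of any finite group | $2.581\,\lambda d^{1/5}$ |

*Table 1: The last three coefficients are rounded. Their order does not depend on the value of $\lambda$.*

**Remark 6.3.** Proposition 4.2 confirms the volume conjecture in §7 of [P] for the normal permutohedron. The conjecture fails for the *maximal* permutohedron. Up to scale, its generator has entries $\sqrt{(i-1)(q-i+1)}-\sqrt{i(q-i)}$. This vector has $\ell_1$ norm at most $q$, so the volume is at most $C^q$. Its squared Euclidean norm is at least $cq\log q$ by Lemma 4.2 of [P]. Hence $\rho\le(C/\log q)^{(q-1)/2}$, which is eventually smaller than for the regular permutohedron.

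**Remark 6.4.** The proofs of Propositions 5.1 and 5.3 of [P] would make $\mathfrak N^q$ far smaller than Proposition 4.2 asserts. They use a normal quantile expansion in which the factor $\sqrt{4\pi\log(q+1)}$ should divide rather than multiply. The quantity $\breve s^q\sqrt q$ there is asymptotic to $\sqrt{2\log q}$ and does not tend to $0$.

## 7. Several orbits.

**Theorem 7.1.** For large $d$ and $d^{1/5}\le K\le d^{1/3}$,
$$\frac{c\sqrt d}{(K\log d)^{3/2}}-\log d\ \le\ -\log\rho_{d,K}\ \le\ \frac{C\sqrt d\,\log^2d}{K^{3/2}}+C\log^6d .$$
In particular, if $K=\lceil d^\alpha\rceil$ with $1/5\le\alpha<1/3$, then $\rho_{d,K}=\exp\{-d^{(1-3\alpha)/2+o(1)}\}$.

**Proof.** Choose $\beta$ so that $\Lambda=4K\log d$. Then (13) holds, and (20) gives the first inequality because $\kappa_2>1$.

For the second we use signed permutations. Let $x_1\ge\dots\ge x_d$ be the ordered absolute coordinates of $\mathbf X$. By Rényi's representation of exponential order statistics, we may write
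$$x_k=g(E_k),\qquad E_k=\sum_{i=k}^d\varepsilon_i/i,$$
where the $\varepsilon_i$ are independent standard exponential variables and $2[1-\Phi(g(s))]=e^{-s}$. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$ and has derivative in $(0,1)$. So $g'$ and $g''$ are bounded.

Put $a_k=g(\mathrm EE_k)$, $\zeta_k=x_k-a_k$, and $\delta_k=E_k-\mathrm EE_k$. For $k<l$,
$$|\zeta_k|\le C|\delta_k|,\qquad|\zeta_k-\zeta_l|\le C|\delta_k-\delta_l|+C|\delta_l|(l-k)/k.$$
Take $L=C\log d$. By Bernstein's inequality, with probability at least $\frac12$ we have, for all indices,
$$x_1\le L,\qquad|\zeta_k|\le L/\sqrt k,\qquad|\zeta_k-\zeta_l|\le L\sqrt{l-k}\,/k\quad(k<l\le2k).\tag{21}$$
Assume that (21) holds.

Put $\mu=\lceil C_0\sqrt d\,K^{-3/2}\rceil$ for a large constant $C_0$. Bisect each index range $[2^j,2^{j+1})$ repeatedly down to length $b_j$, the largest power of $2$ not exceeding $\min\{2^j,(\mu2^j)^{2/3}\}$. Let $\mathcal D$ consist of the intervals at all stages, intersected with $\{1,\dots,d\}$, omitting empty ones. Then
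$$2|\mathcal D|\le C(\log d+d^{1/3}\mu^{-2/3})\le K.$$

Let $\bar{\boldsymbol\zeta}$ be obtained by averaging $\boldsymbol\zeta$ over the smallest intervals, and let $\mathbf u_I$ be the unit vector proportional to the indicator of $I$. Telescoping the averages over successive stages gives $\bar{\boldsymbol\zeta}=\sum_{I\in\mathcal D}c_I\mathbf u_I$. By (21), an interval of untruncated length $b$ in the $j$th range has $|c_I|\le CLb/2^j$. Hence $\sum|c_I|\le A/2$, where $A=C\log^3d$.

Again by (21), for $k$ in the $j$th range the $k$th partial sum of $\boldsymbol\zeta-\bar{\boldsymbol\zeta}$ has absolute value at most
$$Lb_j^{3/2}/2^j\le L\min(k,\mu).$$
Let $\mathbf a^*$ be $\mathbf a$ with $L$ added to its first $\mu$ entries, and put $\mathbf z=\mathbf a^*+\bar{\boldsymbol\zeta}$. All partial sums of $\mathbf z-\mathbf x$ then lie in $[0,2L\mu]$. So $|\mathbf z|$ weakly majorizes $\mathbf x$, and $\mathbf X$ lies in the convex hull of the signed permutations of $\mathbf z$. Summation by parts and (21) also give
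$$\|\mathbf z\|^2-\|\mathbf x\|^2=2\mathbf x'(\mathbf z-\mathbf x)+\|\mathbf z-\mathbf x\|^2\le CL^2(\mu+\log d).\tag{22}$$

Let $\mathbf u_I^\perp$ be the component of $\mathbf u_I$ orthogonal to $\mathbf a^*$. Let $P$ be the convex hull of all signed permutations of the vectors $\mathbf a^*\pm A\mathbf u_I^\perp$. This polytope is nonrandom, has at most $K$ vertex orbits, and has squared radius at most $\|\mathbf a^*\|^2+A^2$.

Since $\|\mathbf a^*\|^2\ge cd$, we can write $\mathbf z=(1+\theta)\mathbf a^*+\sum c_I\mathbf u_I^\perp$ with $|\theta|\le\frac12$. Thus $\mathbf z/(1+\theta)$ lies in $P$ and has norm at least $\|\mathbf a^*\|$. So $\mathbf X/(1+\theta)\in P$, and by (22) its squared norm is at least $\|\mathbf a^*\|^2-CL^2(\mu+\log d)$.

Therefore $P$ extends this far in at least half of all directions, and
$$\rho(P)\ge\frac12\left[\frac{\|\mathbf a^*\|^2-CL^2(\mu+\log d)}{\|\mathbf a^*\|^2+A^2}\right]^{d/2}\ge\exp\{-C\mu\log^2d-C\log^6d\}.\qquad\square$$

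## 8. Concluding remarks.

The smallest ellipsoid containing a polytope is preserved by its affine symmetries. Theorems 6.1 and 7.1 therefore remain true with affine symmetries and ellipsoids in place of isometries and balls.

Theorem 7.1 shows that about $d^{1/3}$ orbits suffice to fill a fraction $\exp(-C\log^6d)$ of the ball. Two questions remain.

*Question 3: How many orbits are needed to fill half of the ball?*

*Question 4: Does $\lambda$ have a closed form?*

## Appendix. Large primitive orthogonal groups.

The following is a real analogue of Proposition 4.2 of Green [G]. The method is that of Collins [C] and [G].

**Proposition A.1.** Let $H\subset O(k)$, $k\ge3$, be finite and primitive. There is a normal subgroup $A$ whose orbits lie on circles centered at $0$, with $A\subset\{\pm I\}$ if $k$ is odd, such that $N=[H:A]$ satisfies one of the following:

(i) $N\le C^kk^{k/3}$;

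(ii) $N\le C^kk^k$, $k\ge41$, and $\mathbb R^k=\mathcal M^{m-1}\otimes\mathbb R^r$ with $r\in\{1,2\}$, where $H$ acts through $S_m\times O(r)$.

**Proof.** We use the classification of finite simple groups and two facts about nontrivial irreducible projective complex representations.

- A simple group of Lie type with such a representation of degree $e$ has order at most $\exp(C\log^2e)$. This follows from [LS].
- For large $m$, every such representation of the alternating group $A_m$, other than the natural one of degree $m-1$, has degree at least $m^2/5$. This follows from [R] and [S].

The real isotypic components of a normal subgroup of $H$ are orthogonal and are permuted by $H$, so there is only one. Each complex irreducible constituent of that subgroup is therefore faithful.

Let $A$ be a maximal abelian normal subgroup. It spans an algebra isomorphic to $\mathbb R$ or $\mathbb C$, the latter only if $k$ is even. So $A$ is cyclic and its orbits are as stated. Its centralizer $H_0$ has index at most $2$ in $H$. By maximality, $A$ contains every abelian subgroup of $H_0$ that is normal in $H$.

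Let $F^*=FL_1\cdots L_s$ be the generalized Fitting subgroup of $H_0$. It is the central product of the Fitting subgroup $F$ and the quasisimple components $L_i$, and it contains its own centralizer in $H_0$ ([A], §31). Thus this centralizer and $Z(F)$ both equal $A$.

If $F$ had nilpotency class at least $3$, the last noncentral term of its lower central series would be abelian and normal in $H$. This is impossible, so $F/A$ is abelian.

A complex irreducible constituent of $F^*$ is a tensor product of faithful irreducible representations of $F,L_1,\dots,L_s$. Their degrees satisfy $e_0e_1\cdots e_s\le k$. Hence $s\le\log_2k$, and $|F/A|=e_0^2\le k^2$ by Theorem 2.31 of [I].

The automorphisms of $F$ that fix $A$ pointwise number at most $|\mathrm{Aut}(F/A)|\,|\mathrm{Hom}(F/A,A)|\le\exp(C\log^2k)$. Because $H_0/A$ acts faithfully on $F^*$,
$$N\le2\exp(C\log^2k)\;s!\prod_{i=1}^s|\mathrm{Aut}(L_i/Z(L_i))|.\tag{23}$$

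The two facts above bound (23) when $k$ is bounded, so assume that $k$ is large. Use $|\mathrm{Aut}(L)|\le|L|^{\log_2|L|}$ for non-alternating groups, and $\mathrm{Aut}(A_m)=S_m$ for $m>6$. Each factor of the product is then at most $\exp(C\sqrt k\log k)$, unless $L_i/Z(L_i)=A_m$ with $m>3\sqrt k$. If there is no such component, (i) holds.

Otherwise the second fact forces $L_i=A_m$, acting by its natural representation. There is only one such component, since $\prod e_i\le k$. It is therefore normal in $H$, and $N\le C^km!$. As it acts isotypically, $\mathbb R^k=\mathcal M^{m-1}\otimes\mathbb R^r$ for some $r$.

Each $h\in H$ induces on $A_m$ conjugation by a unique $\sigma\in S_m$. By Schur's lemma, $h=\sigma\otimes w$ for a unique $w\in O(r)$. Finally $m!\le m^{m-1}\le(k+1)^{k/r}$, which gives (i) if $r\ge3$ and (ii) if $r\le2$. □
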